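# A Necessary and Sufficient Condition on the Constants in Viscosity Iterations with a Sequence of Contractions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract :** We study the iteration $x_{n+1}=\alpha_nf_n(x_n)+(1-\alpha_n)S_nx_n$ in a real Hilbert space. The $S_n$ are nonexpansive mappings for which Halpern's iteration converges to the nearest common fixed point. The $f_n$ are $\kappa_n$-Lipschitzian and converge to a contraction on the common fixed point set. Known theorems assume $\limsup\kappa_n<1$. For $\kappa_n\le1$, we find the necessary and sufficient condition for strong convergence with all such $f_n$. For the Halpern-Mann scheme with one nonexpansive mapping and a generalized equilibrium problem, it says that either the problem is demicompact or the weighted means of $\kappa_n$ have upper limit less than one. Under further hypotheses on the $S_n$, we also obtain exact criteria for bounded constants exceeding one.

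**Keywords :** viscosity method; sequence of contractions; generalized equilibrium problem; demicompactness; counterexample.

**2010 Mathematics Subject Classification :** 47H09; 47H10; 47J25.

## 1 Introduction

Let $H\ne\{0\}$ be a real Hilbert space. Let $\{S_n\}$ be nonexpansive mappings of $H$ whose common fixed point set $\mathfrak F$ is nonempty, and let $P$ be the metric projection onto $\mathfrak F$. Throughout, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Halpern's iteration [1] with anchor $u$ is
$$z_{n+1}=\alpha_nu+(1-\alpha_n)S_nz_n. \tag{1.1}$$
We say that *condition* (H) holds if $z_n\to Pu$ for all $u,z_1\in H$.

In 2000, Moudafi [2] replaced the anchor by a contraction. In 2007, Suzuki [3] showed that convergence of this viscosity method follows from convergence of (1.1). Aoyama and Kimura [4], Aoyama and Kohsaka [5], and Duan and He [6] then let the contraction vary:
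$$x_{n+1}=\alpha_nf_n(x_n)+(1-\alpha_n)S_nx_n. \tag{1.2}$$
In 2016, Wattanataweekul [7] considered the following instance of (1.2), which includes a generalized equilibrium problem:
$$\begin{cases}\varphi(u_n,y)+\langle Ax_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\ y_n=P_C(\lambda_nx_n+(1-\lambda_n)u_n),\\ x_{n+1}=\alpha_nf_n(x_n)+\beta_ny_n+\gamma_nT_ny_n.\end{cases} \tag{1.3}$$
A distinctive feature of [7] is that $\{f_n\}$ has to converge only on $\mathfrak F$. This suggests the following notion.

**Definition 1.1.** A bounded sequence $\{\kappa_n\}$ in $[0,\infty)$ is *admissible* if the following holds. Whenever the $f_n:H\to H$ are $\kappa_n$-Lipschitzian, $f$ is a contraction and $f_n(p)\to f(p)$ for all $p\in\mathfrak F$, every sequence (1.2) converges strongly to the point $z=Pf(z)$.

Theorem 4.3 and Corollary 4.8 of [7] give convergence when $\kappa_n<1$ and $\limsup\kappa_n<1$. The constants are also bounded away from one in [4–6]. Constants tending to one occur in hierarchical fixed point methods [8], but there the limit mapping is only nonexpansive and the conditions obtained are sufficient ones. We know of no earlier characterization of admissibility.

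In this paper we determine how far the hypothesis $\limsup\kappa_n<1$ can be relaxed. Theorem 3.1 characterizes the admissible sequences in $[0,1]$ for every family satisfying (H). For (1.3) in finite dimensions, the hypothesis can be deleted. For (1.3) with one mapping and a problem that is not demicompact, its exact replacement is $\limsup\bar\kappa_n<1$, where
$$\bar\kappa_1=0,\qquad \bar\kappa_{n+1}=(1-\alpha_n)\bar\kappa_n+\alpha_n\kappa_n .$$
The counterexamples behind these statements are built for the given $S_n$, $\alpha_n$ and $\kappa_n$, and they diverge from every starting point. Section 4 treats constants larger than one, where three different thresholds appear.

## 2 Preliminaries

We write $t^+=\max\{t,0\}$ and use the standard relations
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle, \tag{2.1}$$
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.2}$$

The scheme (1.3) is always taken under the hypotheses of [7, Theorem 4.3]:

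- $C$ is closed and convex. The bifunction $\varphi:C\times C\to\mathbb R$ vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second.
- $A:H\to H$ is $\alpha$-inverse-strongly monotone and $r_n\in[a,b]\subset(0,2\alpha)$.
- $\beta_n,\gamma_n,\lambda_n\in(0,1)$, $\alpha_n+\beta_n+\gamma_n=1$, $\liminf\beta_n\gamma_n>0$ and $\limsup\lambda_n<1$.
- The $T_n:C\to H$ are nonexpansive and satisfy the NST-condition [9]: if $\{w_n\}$ is bounded and $w_n-T_nw_n\to0$, then its weak cluster points lie in $\bigcap F(T_n)$.
- $\bigcap F(T_n)$ meets $EP(\varphi,A)=\{x\in C:\varphi(x,y)+\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}$.

Write $u_n=U_nx_n\in C$ and $y_n=Y_nx_n$. The mapping $U_n$ is $I-r_nA$ followed by the firmly nonexpansive resolvent of $\varphi$ [10]. Hence it is nonexpansive, and $F(U_n)=EP(\varphi,A)$. Thus (1.3) is (1.2) with the nonexpansive mappings
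$$S_n=(\beta_nY_n+\gamma_nT_nY_n)/(1-\alpha_n).$$

Adapting a term of Petryshyn [11], we call the problem *demicompact* if a bounded sequence $\{w_j\}$ in $C$ has a convergent subsequence whenever $w_j-U_1w_j\to0$ and $w_j-T_{n_j}w_j\to0$ for some $n_1<n_2<\cdots$. This is automatic when $\dim H<\infty$. For general $\{S_n\}$ we use the following condition.

**(K)** If $\{w_j\}$ is bounded and $n_j-m_j\to\infty$, then $\{S_{n_j-1}\cdots S_{m_j}w_j\}$ has a subsequence converging strongly to a point of $\mathfrak F$.

**Lemma 2.1.** *For the scheme (1.3), $\mathfrak F=\bigcap F(T_n)\cap EP(\varphi,A)$, condition* (H) *holds, and for all $x,m,n$,*
$$\|x-U_mx\|\le(1+b/a)\|x-U_nx\|,\qquad\|x-Y_nx\|\le2\|x-U_nx\|. \tag{2.3}$$
*If the problem is demicompact, then* (K) *holds.*

*Proof.* Put $d=U_nx-x$ and $d'=U_mx-x$. Adding the inequalities that define $U_nx$ and $U_mx$ gives $\langle d'-d,d/r_n-d'/r_m\rangle\ge0$. Hence $\|d'\|\le(1+r_m/r_n)\|d\|$. Since $U_nx\in C$, we also have $\|Y_nx-U_nx\|\le\|d\|$. This proves (2.3).

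For $p\in\bigcap F(T_n)\cap EP(\varphi,A)$, firm nonexpansiveness gives
$$\|U_nx-p\|^2\le\|x-p\|^2-a(2\alpha-b)\|Ax-Ap\|^2-\|x-U_nx-r_n(Ax-Ap)\|^2 .$$
Using (2.2) twice, we find $c>0$, independent of $n$ and $x$, such that
$$\|S_nx-p\|^2\le\|x-p\|^2-c\big(\|x-U_nx\|^2+\|Y_nx-T_nY_nx\|^2\big). \tag{2.4}$$
This identifies $\mathfrak F$. Condition (H) is [7, Theorem 3.1] with a constant perturbation.

Now let the problem be demicompact, and take trajectories as in (K). Sum (2.4) over the second half of the $j$th trajectory. This gives indices $l_j\to\infty$ such that, at the point $w_j'$ reached at time $l_j$, the bracket in (2.4) tends to zero. By (2.3) and demicompactness applied to $Y_{l_j}w_j'$, a subsequence of $\{w_j'\}$ converges to some $p\in F(U_1)$. The NST-condition, with a point of $\mathfrak F$ inserted at the unused indices, gives $p\in\mathfrak F$. The remaining steps do not increase the distance to $p$, so (K) holds. □

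By a *single-mapping scheme* we mean one of the following:

(a) the scheme (1.3) with $T_n\equiv T$;

(b) the scheme of [6] and [7, Corollary 4.8] on $H$, in which $S_n\equiv T$ and either $\alpha_n/\alpha_{n+1}\to1$ or $\sum|\alpha_{n+1}-\alpha_n|<\infty$.

In case (b), condition (H) holds by the theorems of Wittmann [12] and Xu [13].

A *window* is an interval of integers $I=[m,n)$, and its *length* is $|I|=\sum_{i\in I}\alpha_i$. A *system* is a sequence of windows $I_k=[m_k,n_k)$ with $n_k<m_{k+1}$ and $|I_k|\to\infty$. A *refinement* is a system obtained by discarding some windows and shrinking the others. Limits *along* a system are taken as $n\to\infty$ in $\bigcup[m_k,n_k]$.

**Lemma 2.2.** *Assume* (K). *Let $m_j\to\infty$ and $n_j-m_j\to\infty$. Let the points $x^j_n$, $m_j\le n\le n_j$, be uniformly bounded and satisfy $\|x^j_{n+1}-S_nx^j_n\|\le M\alpha_n$. Then a subsequence of $\{x^j_{n_j}\}$ converges to a point of $\mathfrak F$.*

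*Proof.* Increase $m_j$ so that $|[m_j,n_j)|\to0$ while still $n_j-m_j\to\infty$. Then $x^j_{n_j}-S_{n_j-1}\cdots S_{m_j}x^j_{m_j}\to0$. □

**Lemma 2.3.** *Let $\{[m_k,n_k)\}$ be a system. For each $l\in\mathbb N$, let the numbers $\phi^l_n$ be bounded along it and satisfy $\phi^l_{n+1}\le\phi^l_n+o(\alpha_n)$ on its windows. Then there is a refinement along which every $\phi^l_n$ converges, with limit at least $\liminf_k\phi^l_{n_k}$.*

*Proof.* For an integer $i\ge0$ and large $k$, let $n_k(i)$ be the largest $n\le n_k$ with $|[n,n_k)|\ge i$. By a diagonal argument, we may assume that all the limits $c_{l,i}=\lim_k\phi^l_{n_k(i)}$ exist. The hypothesis shows that $c_{l,i}$ is bounded and nondecreasing in $i$. It also shows that, as $k\to\infty$,
$$c_{l,i}-o(1)\le\phi^l_n\le c_{l,2i}+o(1)\qquad\text{for }n_k(2i)\le n\le n_k(i).$$
Choose increasing $k(i)$ so that these errors are below $1/i$ for $l\le i$. The windows $[n_{k(i)}(2i),n_{k(i)}(i))$, $i\ge2$, have length at least $i-1$ and form the required refinement. □

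For the rest of this section, let $\kappa_n,f_n,f,z$ be as in Definition 1.1. Put
$$\Lambda=\max\{1,\sup\kappa_n\},\qquad\mu_n=1-\alpha_n+\alpha_n\kappa_n,\qquad\Pi_n=\mu_1\cdots\mu_{n-1},$$
$$\Sigma([m,n))=\Pi_n\sum_{i=m}^{n-1}\frac{\alpha_i}{\Pi_{i+1}} .$$
For large $n$ we have $e^{-2\alpha_n}\le\mu_n\le e^{\Lambda\alpha_n}$. Hence $\Pi_n$ varies by a bounded factor on windows of bounded length.

Let $G_n=\alpha_nf_n+(1-\alpha_n)S_n$ and $G_{m,n}=G_{n-1}\cdots G_m$. The latter is $\Pi_n/\Pi_m$-Lipschitzian, and
$$\|G_nx-z\|\le\mu_n\|x-z\|+\alpha_n\|f_n(z)-z\|. \tag{2.5}$$
Let $B_R$ be the closed ball with center $z$ and radius $R$, and consider the following property.

**(U)** For each $R>0$ there are $L,N>0$ such that $G_{m,n}(B_{2R})\subset B_R$ whenever $m\ge N$ and $L\le|[m,n)|\le L+1$.

**Lemma 2.4.** *(i) Let $R>0$ and $l_1<l_2<\cdots$. Suppose that $\sup_k|[l_k,l_{k+1})|<\infty$, that $G_{l_k,l_{k+1}}(B_{2R})\subset B_R$ for all $k$, and that $\sum_k1/\Pi_{l_k}=\infty$. Then every sequence (1.2) is bounded.*

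*(ii) Under* (U), *every bounded sequence (1.2) converges to $z$. If also $\sum\alpha_n/\Pi_n=\infty$, then every sequence (1.2) converges to $z$.*

*Proof.* (i) Put $t_k=\|x_{l_k}-z\|-2R$. If $t_k>0$, compare $x_{l_k}$ with its nearest point in $B_{2R}$ to get
$$\frac{t_{k+1}}{\Pi_{l_{k+1}}}\le\frac{t_k}{\Pi_{l_k}}-\frac R{\Pi_{l_{k+1}}} .$$
Hence some $t_k$ is nonpositive, and then so are all later ones. The intermediate iterates are bounded by (2.5).

(ii) If $\ell=\limsup\|x_n-z\|\in(0,\infty)$, then (U) with $R=2\ell/3$ gives $\ell\le2\ell/3$, which is impossible. For the last assertion, take $R=1$, divide a tail of $\mathbb N$ into windows with lengths in $[L,L+1]$, and apply (i). □

Finally, we recall Suzuki's comparison [3], which is also used in [7]. Assume (H), and let $z_n\to z$ be a sequence (1.1) with anchor $f(z)$. If $x_{n+1}=G_nx_n$, put
$$d_n=\|x_n-z_n\|,\qquad\xi_n=f_n(x_n)-f(z),\qquad\eta_n=S_nx_n-S_nz_n .$$
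With $\varepsilon_n=\|f_n(z)-f(z)\|+\Lambda\|z_n-z\|\to0$, we have
$$x_{n+1}-z_{n+1}=\alpha_n\xi_n+(1-\alpha_n)\eta_n,\qquad\|\xi_n\|\le\kappa_nd_n+\varepsilon_n,\qquad\|\eta_n\|\le d_n. \tag{2.6}$$
Therefore
$$d_{n+1}\le\mu_nd_n+\alpha_n\varepsilon_n. \tag{2.7}$$

## 3 Viscosity Methods with Constants at Most One

For $\kappa_n\in[0,1]$, call a system $I_k=[m_k,n_k)$ *critical* if
$$\sum_{n\in I_k}\alpha_n(1-\kappa_n)\to0 .$$
Let $\mathcal N=\{u-Pu:u\in H\}$ be the set of normal vectors of $\mathfrak F$. For $\nu\in\mathcal N$, a *$\nu$-orbit* on a system is a bounded family $v_n$, $n\in\bigcup[m_k,n_k]$, such that
$$v_{n+1}=S_nv_n+\alpha_n\nu\qquad\text{for all }n\in\textstyle\bigcup I_k .$$
It *settles* if a subsequence of $\{v_{n_k}\}$ converges strongly to a point of $\mathfrak F$. None of these notions involves the $f_n$.

**Theorem 3.1.** *Assume* (H), *and let $\kappa_n\in[0,1]$. Then $\{\kappa_n\}$ is admissible if and only if, for every $\nu\in\mathcal N$, every $\nu$-orbit on a critical system settles.*

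*If this condition fails, there are $\kappa_n$-Lipschitzian mappings $f_n$, converging on $\mathfrak F$ to a constant, such that (1.2) converges strongly for no $x_1\in H$.*

*Proof.* Step 1 proves sufficiency. Steps 2–4 construct the counterexample, and they do not use $\kappa_n\le1$.

**Step 1:** *The condition implies admissibility.*

Since $\Pi_n\le1$, it suffices by Lemma 2.4(ii) to prove (U). Suppose that (U) fails for some $R$. Choosing the offending windows late enough, we get a system with $\sum_{I_k}\alpha_n\varepsilon_n\to0$, and trajectories $x_{n+1}=G_nx_n$ on its windows, such that
$$\|x_{m_k}-z\|\le2R,\qquad\|x_{n_k}-z\|>R .$$
By (2.7), $d_n$ is bounded. By Lemma 2.3, we may pass to a refinement, again written $I_k=[m_k,n_k)$, along which $d_n\to\rho\ge R$. From (2.2) and (2.6),
$$d_{n+1}^2\le d_n^2-\alpha_n(1-\kappa_n)d_n^2-\alpha_n(1-\alpha_n)\|\xi_n-\eta_n\|^2+O(\alpha_n\varepsilon_n).$$
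Summing over $I_k$ shows that the system is critical and that $\sum_{I_k}\alpha_n\|\xi_n-\eta_n\|^2\to0$.

Shrink the windows so that $|I_k|$ times the last sum also tends to zero, while still $|I_k|\to\infty$. By the Cauchy-Schwarz inequality,
$$\sum_{n\in I_k}\alpha_n\|\xi_n-\eta_n\|\to0. \tag{3.1}$$
In particular, for large $k$ there are $l_k\in I_k$ with $|[m_k,l_k)|\ge|I_k|/2$ and $\xi_{l_k}-\eta_{l_k}\to0$.

Let $\nu=f(z)-z\in\mathcal N$. Then
$$x_{n+1}=S_nx_n+\alpha_n\nu+\alpha_n(\xi_n-\eta_n+z-S_nz_n),\qquad\|z-S_nz_n\|\le\varepsilon_n .$$
Define $v_{m_k}=x_{m_k}$ and $v_{n+1}=S_nv_n+\alpha_n\nu$ on $[m_k,l_k)$. By (3.1) and nonexpansiveness, $x_n-v_n\to0$ along this critical system. So $\{v_n\}$ is a $\nu$-orbit, and it settles.

Along a subsequence, therefore, $x_{l_k}\to p\in\mathfrak F$ with $\|p-z\|=\rho$. Then $\xi_{l_k}\to f(p)-f(z)$ and $\eta_{l_k}\to p-z$. Thus $f(p)-f(z)=p-z\ne0$, which is impossible for a contraction.

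**Step 2:** *Let $\{v_n\}$ be a $\nu$-orbit. Let $J_j$ be subwindows of its windows, with left ends tending to infinity and $|J_j|\to h\in(0,\infty)$. Then all weak cluster points of*
$$\bar v_j=\frac1{|J_j|}\sum_{n\in J_j}\alpha_nv_{n+1}$$
*lie in $\mathfrak F$.*

We may assume $\bar v_j\rightharpoonup w$. Put $q=Pw$ and $u=q+t(w-q)$ with $t>0$, so that $Pu=q$. Let $z_n\to q$ be a sequence (1.1) with anchor $u$. By (2.1),
$$\|v_{n+1}-z_{n+1}\|^2\le\|v_n-z_n\|^2+2\alpha_n\langle\nu-u+S_nz_n,\,v_{n+1}-z_{n+1}\rangle .$$
Sum over $J_j$ and let $j\to\infty$. Since $S_nz_n\to q$, we get
$$0\le\sup_n\|v_n-q\|^2+2h\langle\nu-t(w-q),\,w-q\rangle .$$
Letting $t\to\infty$ gives $w=q$.

**Step 3:** *If a $\nu$-orbit does not settle, then there are $z\in\mathfrak F$, $\rho>0$ and a refinement along which*
$$P(z+\nu)=z,\qquad\|v_n-z\|\to\rho,\qquad\liminf\|v_n-p\|\ge\rho\ \text{ for all }p\in\mathfrak F. \tag{3.2}$$

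We call an orbit with these properties *centered*. The point $z$ will be an asymptotic center in the sense of Edelstein [14].

The set $E=\{p\in\mathfrak F:P(p+\nu)=p\}$ consists of the maximizers of $\langle\nu,\cdot\rangle$ on $\mathfrak F$. It is nonempty, closed and convex. Let $H_0$ be a separable closed subspace that meets $E$ and contains all $v_n$, and put $E_0=E\cap H_0$.

For $p\in E_0$, a sequence (1.1) with anchor $p+\nu$ satisfies
$$z_n^p\to p,\qquad z^p_{n+1}=S_nz_n^p+\alpha_n\nu+o(\alpha_n).$$
Hence Lemma 2.3 applies to $\|v_n-z_n^p\|$, with $p$ in a countable dense subset of $E_0$. By density, along the resulting refinement the following limit exists for every $p\in E_0$:
$$\tau(p):=\lim\|v_n-p\|\ge\liminf_k\|v_{n_k}-p\|>0 .$$
Here the $n_k$ are the original right ends, and the last inequality holds because the orbit does not settle. The function $\tau$ is convex, continuous and coercive. Let $z$ minimize it on $E_0$, and put $\rho=\tau(z)$.

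We claim that averages $\bar v_j$ as in Step 2, taken inside the refinement, converge weakly to $z$. Let $w$ be a weak cluster point, so that $w\in\mathfrak F\cap H_0$. Summing
$$\|v_{n+1}-z\|^2\le\|v_n-z\|^2+2\alpha_n\langle\nu,v_{n+1}-z\rangle$$
over $J_j$ gives $\langle\nu,w-z\rangle\ge0$. Hence $w\in E_0$. Averaging the identity
$$\|v_{n+1}-z\|^2-\|v_{n+1}-w\|^2=2\langle v_{n+1}-w,w-z\rangle+\|w-z\|^2$$
gives $\rho^2-\tau(w)^2=\|w-z\|^2$. By minimality, $w=z$.

Now remove a final piece of length between $1$ and $2$ from each sufficiently late window. Fix $p\in\mathfrak F$ and $h\in(0,1)$. For $n$ in the shortened system, let $J$ be the shortest window starting at $n$ with $|J|\ge h$. For $i\in J$,
$$\|v_{i+1}-p\|\le\|v_n-p\|+|J|\,\|\nu\| .$$
By the claim, the weighted mean of $\|v_{i+1}-p\|^2$ over $J$ tends to $\rho^2+\|z-p\|^2$ as $n\to\infty$. Thus $\liminf\|v_n-p\|\ge\rho-h\|\nu\|$. Letting $h\to0$ proves (3.2).

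**Step 4:** *Let $\{\kappa_n\}$ be any bounded nonnegative sequence. If a system with $\Sigma(I_k)\to\infty$ carries a centered $\nu$-orbit, then there are $f_n$ as in the last assertion of the theorem.*

Translate so that $z=0$ in (3.2). Then $\sigma_n:=\|S_nv_n\|\to\rho$ on the windows. After discarding windows, we may assume that $\sigma_n>0$ and $|[n_{k-1},m_k)|\ge k$. Let $z_n\to0$ be a sequence (1.1) with anchor $\nu$, and put
$$\rho_k=\|v_{m_k}\|+\|z_{m_k}\|+1/k\to\rho,\qquad\delta_k=1/\Sigma(I_k)\to0 .$$
Let $f_n\equiv\nu$ outside the windows. For $n\in I_k$, let
$$f_n(x)=\nu+\Big(\sigma_n-\rho_k+\delta_k+\kappa_n\big(\rho_k-\|x-v_n\|\big)^+\Big)\frac{S_nv_n}{\sigma_n}.$$
Each $f_n$ is $\kappa_n$-Lipschitzian. By (3.2), $f_n(p)\to\nu$ for all $p\in\mathfrak F$.

Suppose that a sequence (1.2) converges. Between the windows it obeys the same recursion as $z_n$, so $\|x_{m_k}-z_{m_k}\|=O(e^{-k})$. Hence $x_n\to0$.

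Put $h_n=\rho_k-\|x_n-v_n\|$ for $m_k\le n\le n_k$. Then $h_n\to0$ along the system, and $h_{m_k}\ge0$ for large $k$. For $n\in I_k$,
$$x_{n+1}-v_{n+1}=(1-\alpha_n)(S_nx_n-S_nv_n)-\alpha_n(\rho_k-\delta_k-\kappa_nh_n^+)\frac{S_nv_n}{\sigma_n},$$
and $\rho_k-\delta_k-\kappa_nh_n^+>0$ for large $k$. Taking norms gives
$$h_{n+1}\ge\mu_nh_n+\alpha_n\delta_k .$$
Therefore $h_{n_k}\ge\delta_k\Sigma(I_k)=1$, a contradiction.

To finish, suppose that a $\nu$-orbit on a critical system does not settle. The refinement from Step 3 is still critical, so
$$\Sigma(I_k)\ge|I_k|\Big(1-\sum_{n\in I_k}\alpha_n(1-\kappa_n)\Big)\to\infty .$$
Thus Step 4 applies. □

For a single mapping, the criterion becomes explicit through the next lemma.

**Lemma 3.2.** *If a single-mapping scheme fails* (K), *then every system carries a centered $0$-orbit. In case* (a), *condition* (K) *is equivalent to demicompactness.*

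*Proof.* (a) Suppose that the problem is not demicompact, and take a sequence $\{w_j\}$ that witnesses this. By the demiclosedness principle, after passing to a subsequence we have $w_j\rightharpoonup z\in\mathfrak F$ and $\|w_j-z\|\to\rho>0$. By (2.3), $w_j-S_nw_j\to0$ for each fixed $n$.

On $I_k$, start from $w_{j(k)}$, where $j(k)\ge k$ is so large that the trajectory stays within $1/k$ of its starting point. This orbit is centered, because $\|w_j-p\|^2\to\rho^2+\|z-p\|^2$. In particular, (K) fails. Together with Lemma 2.1, this proves both assertions in case (a).

(b) There are bounded $w_j$ and $l_j\to\infty$ such that no subsequence of $\{T^{l_j}w_j\}$ converges to a fixed point. Final segments of these trajectories, placed on any system, form a $0$-orbit that does not settle. Step 3 gives a centered orbit on a refinement. The number of steps in its windows tends to infinity. Since $S_n\equiv T$, segments from sufficiently late windows can be copied onto any prescribed system. □

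**Corollary 3.3.** *Assume* (H), *and let $\kappa_n\in[0,1]$. If* (K) *holds or $\limsup\bar\kappa_n<1$, then $\{\kappa_n\}$ is admissible. For single-mapping schemes, the converse is also true.*

*Proof.* Let $I=[m,n)$ be a window on which $\alpha_i\le1/2$, and put $D=\sum_{i\in I}\alpha_i(1-\kappa_i)$. Solving the recursion for $\bar\kappa_n$ gives
$$e^{-2|I|}D\le1-\bar\kappa_n\le e^{-|I|}+D .$$
Hence a critical system exists if and only if $\limsup\bar\kappa_n=1$. Under (K), every $\nu$-orbit settles by Lemma 2.2. A centered orbit never settles. Both assertions now follow from Theorem 3.1 and Lemma 3.2. □

**Remark 3.4.** (1) The hypothesis $\limsup\kappa_n<1$ can be deleted from [7, Theorem 4.3] for every demicompact problem, including those with countably many mappings.

(2) It cannot be deleted from [7, Corollary 4.8] even on $\mathbb R$, because $T=-I$ fails (K).

(3) The condition $\sum\alpha_n(1-\kappa_n)=\infty$ is not a substitute. It holds for $\alpha_n=1/(n+1)$ and $\kappa_n=1-1/\log(n+2)$, although $\bar\kappa_n\to1$.

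For countable families, it is not enough to test $\nu=0$ in Theorem 3.1.

**Example 3.5.** Let $q,e_1,e_2,\dots$ be orthonormal, $\alpha_n=1/(n+1)$ and $\kappa_n=1-1/n$. Every system is then critical. Divide $\mathbb N$ into consecutive windows $W_k$ with $|W_k|\to\infty$. Put
$$Q_k=\{se_k+tq:s,t\ge0\},\qquad M_kx=\langle x,q\rangle e_k-\langle x,e_k\rangle q,$$
$$S_n=\big(I+\alpha_n(M_k+N_{Q_k})\big)^{-1}\qquad\text{for }n\in W_k,$$
where $N_{Q_k}$ is the normal cone operator. Each $S_n$ is firmly nonexpansive, maps into $Q_k$, and has fixed point set $\mathfrak F=[0,\infty)q$. So $T_n=2S_n-I$ satisfies the NST-condition, and this is (1.3) with $C=H$, $\varphi=0$, $A=0$ and $\beta_n=\gamma_n$.

If $x\in Q_k$ and $y=S_nx\notin\mathfrak F$, then $y$ lies in the relative interior of $Q_k$ and $x=(I+\alpha_nM_k)y$. The step therefore turns $x$ toward $q$ through the angle $\arctan\alpha_n$. Inside $W_k$, a trajectory thus reaches $\mathfrak F$ within a bounded length. Hence every $0$-orbit settles.

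On the other hand, $\nu=-q$ belongs to $\mathcal N$, and $S_n+\alpha_n\nu$ fixes $e_k-\alpha_nq$. A trajectory of these mappings started at $e_k-\alpha_mq$, where $m=\min W_k$, stays within $\alpha_m$ of $e_k-\alpha_nq$ on $W_k$. This gives a $\nu$-orbit on the system $\{W_{2k}\}$ that does not settle. Hence $\{\kappa_n\}$ is not admissible.

Remark 3.4(1) does not extend to the quasi-nonexpansive mappings of [7, Section 3].

**Example 3.6.** Take $H=C=\mathbb R$, $\varphi=0$, $A=0$, $g(x)=xe^{-x^2}$ and $T_n\equiv I-g$. This mapping is continuous and quasi-nonexpansive, and its only fixed point is $0$. Let $\alpha_n=1/(n+1)$, $\kappa_n=1-2^{-n}$ and $f_n(x)=1+\kappa_nx$. Then $1/2\le\Pi_n\le1$, and (1.3) reads
$$x_{n+1}=\mu_nx_n+\alpha_n-\gamma_ng(x_n).$$
Choose $B\ge1$ with $\sum_ig(B+\frac12\log i)\le\frac12$, and let $x_1=2B+2$. If $x_i\ge B+\frac12\log i$ for all $i<n$, then
$$x_n/\Pi_n\ge x_1+(\log n-1)-1=2B+\log n .$$
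By induction, $x_n\ge B+\frac12\log n\to\infty$.

## 4 Viscosity Methods with Constants Exceeding One

We now allow the $f_n$ to expand distances. Their limit on $\mathfrak F$ is still a contraction.

**Theorem 4.1.** *Assume* (H), *and let $\{\kappa_n\}$ be a bounded sequence in $[0,\infty)$.*

*(i) The condition*
$$\sup_n\ \Pi_n\sum_{i<n}\frac{\alpha_i}{\Pi_{i+1}}<\infty \tag{4.1}$$
*is sufficient for admissibility. It is necessary for every single-mapping scheme that fails* (K).

*(ii) If* (K) *holds and $\mathfrak F$ is unbounded, then $\{\kappa_n\}$ is admissible if and only if $\sum\alpha_n/\Pi_n=\infty$.*

*(iii) If* (K) *holds and $\mathfrak F$ is bounded, then $\sum1/\Pi_n=\infty$ is sufficient for admissibility. It is necessary if, in addition, $\sup_{n,x}\|x-S_nx\|<\infty$.*

*Proof.* **Step 1:** *Proof of (i).*

Sufficiency is Suzuki's comparison. By (4.1), $\Pi_n$ is bounded. So the sum in (4.1) tends to infinity, and hence $\Pi_n\to0$. By (2.7), for $n>N$,
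$$d_n\le d_N\Pi_n/\Pi_N+\Sigma([1,n))\sup_{i\ge N}\varepsilon_i .$$
Letting $n\to\infty$ and then $N\to\infty$ gives $d_n\to0$.

For necessity, note that for $n>m$,
$$\Sigma([1,n))=\Sigma([1,m))\frac{\Pi_n}{\Pi_m}+\Sigma([m,n)),\qquad\frac{\Pi_n}{\Pi_m}\le\frac{\mu_m}{\alpha_m}\Sigma([m,n)).$$
If (4.1) fails, it follows that $\sup_n\Sigma([m,n))=\infty$ for every $m$. Since $\Sigma(I)\le|I|e^{\Lambda|I|}$, there is a system with $\Sigma(I_k)\to\infty$. Now apply Lemma 3.2 and Step 4 of the proof of Theorem 3.1.

**Step 2:** *Condition* (K) *implies* (U).

Let $f$ be a $\theta$-contraction and put $L=1/(1-\theta)$. Suppose that (U) fails with this $L$ for some $R$. Then there are windows $[m_k,n_k)$, with $n_k<m_{k+1}$ and lengths in $[L,L+1]$, carrying trajectories of (1.2) such that $\|x_{m_k}-z\|\le2R$ and $\|x_{n_k}-z\|>R$. By (2.5), these trajectories are uniformly bounded, so $x_{n+1}-S_nx_n=O(\alpha_n)$.

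Choose $l_k$ with $l_k-m_k\to\infty$ and $|[m_k,l_k)|\to0$. Then $\|x_{l_k}-z\|\le2R+o(1)$. By Lemma 2.2, every sequence of indices tending to infinity in $\bigcup[l_k,n_k)$ has a subsequence along which $x_n\to p\in\mathfrak F$. Along it, $S_nx_n\to p$, $x_{n+1}\to p$ and $f_n(x_n)\to f(p)$. Since $z=Pf(z)$,
$$\langle f(p)-p,p-z\rangle\le-(1-\theta)\|p-z\|^2 .$$
Thus, on $\bigcup[l_k,n_k)$, inequality (2.1) gives
$$\begin{aligned}\|x_{n+1}-z\|^2&\le\|x_n-z\|^2+2\alpha_n\langle f_n(x_n)-S_nx_n,x_{n+1}-z\rangle\\&\le\big(1-2(1-\theta)\alpha_n\big)\|x_n-z\|^2+o(\alpha_n).\end{aligned}$$
Hence $\limsup\|x_{n_k}-z\|\le2R/e<R$, a contradiction.

**Step 3:** *Proof of (ii).*

Sufficiency follows from Step 2 and Lemma 2.4(ii).

By (K), bounded subsets of $\mathfrak F$ are relatively compact. The unbounded closed convex set $\mathfrak F$ therefore contains a ray. After a translation, this ray is $[0,\infty)v$ with $\|v\|=1$.

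Suppose that $\sum\alpha_n/\Pi_n<\infty$. Choose positive $R_n\to\infty$ with $s:=\sum\alpha_n\kappa_nR_n/\Pi_{n+1}<\infty$, and put
$$f_n(x)=\kappa_n(\langle x,v\rangle-R_n)^+v,\qquad x_1=(s+1)v .$$
Then $f_n\to0$ uniformly on bounded sets. Moreover, $x_n=t_nv$ with $t_n\ge0$ and $t_{n+1}\ge\mu_nt_n-\alpha_n\kappa_nR_n$. Hence $t_n\ge\Pi_n$. Since $\sum\alpha_n=\infty$ and $\sum\alpha_n/\Pi_n<\infty$, the sequence $\{\Pi_n\}$ is unbounded, and so is $\{x_n\}$.

**Step 4:** *Proof of (iii).*

Choose $R>0$ with $\mathfrak F\subset B_{R/2}$. By (K), there is an integer $L$ such that $S_{m+L-1}\cdots S_m(B_{2R})\subset B_{3R/4}$ for all $m$. Since $G_n-S_n\to0$ uniformly on bounded sets, $G_{m,m+L}(B_{2R})\subset B_R$ for all $m$ beyond some $N$. If $\sum1/\Pi_n=\infty$, then Lemma 2.4(i) applies with $l_k=N+kL$. Step 2 and Lemma 2.4(ii) now give convergence.

Conversely, let $\|x-S_nx\|\le M$ for all $n,x$, and let $\sum1/\Pi_n<\infty$. Take a unit vector $v$ and $R\ge\sup_{p\in\mathfrak F}\|p\|$. The mappings $f_n(x)=\kappa_n(\langle x,v\rangle-R)^+v$ vanish on $\mathfrak F$, and $t_n=\langle x_n,v\rangle$ satisfies
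$$t_{n+1}\ge\mu_nt_n-M-\Lambda R .$$
For large $t_1$, we get $t_n\ge\Pi_n\to\infty$. □

**Corollary 4.2.** *Consider a single-mapping scheme with $\alpha_n=1/(n+1)$.*

*(i) If* (K) *fails, a sequence in $[0,1]$ is admissible if and only if $\limsup\frac1n(\kappa_1+\dots+\kappa_n)<1$.*

*(ii) If* (K) *holds and $\mathfrak F$ is unbounded, then $\kappa_n=1+c/\log(n+1)$, with $c\ge0$, is admissible if and only if $c\le1$.*

*(iii) If* (K) *holds and $\mathfrak F$ is bounded, then every constant sequence $\kappa_n\equiv\kappa\in[0,2]$ is admissible. The number $2$ is best possible.*

*Proof.* Part (i) is Corollary 3.3, since $\bar\kappa_n=(\kappa_1+\dots+\kappa_{n-1})/n$. In (ii), $\Pi_n$ has the exact order $(\log n)^c$, and in (iii) it has the exact order $n^{\kappa-1}$. Apply Theorem 4.1. For the last assertion, take $S_n\equiv I-P_B$, where $B$ is the closed unit ball. Then (K) holds, $\mathfrak F=\{0\}$ and $\|x-S_nx\|\le1$. □

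**Remark 4.3.** For constants exceeding one, Theorem 4.1 gives only sufficient conditions in two cases. These are general countable families failing (K), and families satisfying (K) with bounded $\mathfrak F$ and unbounded displacements $x-S_nx$. For constants at most one, Theorem 3.1 covers every family satisfying (H).
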